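\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox}
\usepackage[numbers,sort]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\tens}[1]{\mathbf{#1}}
\newcommand{\bA}{\tens{A}}\newcommand{\bB}{\tens{B}}\newcommand{\bD}{\tens{D}}
\newcommand{\bE}{\tens{E}}\newcommand{\bF}{\tens{F}}\newcommand{\bG}{\tens{G}}
\newcommand{\bH}{\tens{H}}\newcommand{\bI}{\tens{I}}\newcommand{\bK}{\tens{K}}
\newcommand{\bM}{\tens{M}}\newcommand{\bS}{\tens{S}}\newcommand{\bU}{\tens{U}}
\newcommand{\bV}{\tens{V}}\newcommand{\bW}{\tens{W}}\newcommand{\bX}{\tens{X}}
\newcommand{\bY}{\tens{Y}}\newcommand{\bZ}{\tens{Z}}
\newcommand{\bLa}{\boldsymbol{\Lambda}}\newcommand{\bGa}{\boldsymbol{\Gamma}}
\newcommand{\bSi}{\boldsymbol{\Sigma}}\newcommand{\bXi}{\boldsymbol{\Xi}}
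\newcommand{\T}{\intercal}
\newcommand{\E}{\mathbb{E}}\newcommand{\Prob}{\mathbb{P}}\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\dist}{dist}

\title{Spectral Decompression Simulates Adaptive Entry Access\\ to Gaussian-Divisible Invariant Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral decompression infers the spectrum of a very large matrix from the eigenvalues of one principal submatrix. The same budget could be spent on other entries, each chosen in light of those already seen. We show that this freedom is worth almost nothing for orthogonally invariant $n\times n$ matrices of bounded norm with an independent Gaussian (GOE) component of size at least $1/\mathrm{polylog}\,n$. From the trace and the eigenvalues of one $k\times k$ block, with $\sqrt n\,\mathrm{polylog}\,n\le k\le n^{1-\gamma}$ for a fixed $\gamma>0$, we generate a synthetic $n\times n$ matrix. No algorithm that reads $k^2/\mathrm{polylog}\,n$ adaptively chosen entries can distinguish its law from that of the original. The guarantee holds at every spectrum, and the budget is optimal up to logarithms. With a loss of $n^{o(1)}$, it extends without added noise to Gaussian generalized covariance matrices with aspect ratio below one, well-conditioned weights, and a well-conditioned invariant population. We also obtain exact exponents. For bounded matrices with off-diagonal entries at most $n^{-1/2}\log n$, a continuous spectral statistic that requires $d\ge3$ moments at a fixed accuracy requires $n^{2-4/d}$ entries, up to logarithms. A random principal submatrix attains this bound.
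\end{abstract}

\section{Introduction}\label{sec:intro}

Many covariance, kernel and Hessian matrices are too large to form, although any single entry can be computed on request. Their eigenvalues determine log-determinants, inverse traces and other quantities used in statistics and machine learning. Ameli, van der Heide, Hodgkinson and Mahoney proposed to estimate these by \emph{decompression}: form a small principal submatrix, compute its empirical spectral distribution (ESD), and extrapolate to the full size. Free decompression (FD) does this for invariant ensembles \citep{FD,AFD}. Deformed decompression (DD) does it for sample covariance matrices whose population spectrum is preserved by subsampling \citep{DD}. For generalized covariance matrices (GCMs), whose samples carry unequal weights, DD is only approximate.

These methods all make the same choice before any computation begins. They spend $k^2$ entries on just $k$ coordinates, and then keep only $k$ eigenvalues. One could instead read whole rows, scatter the entries over all coordinates, or let each answer decide what to read next. We ask how much is lost by this choice. If the loss were large, the limits of decompression would say little about the problem it is meant to solve.

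For a broad class of invariant ensembles, the loss is at most polylogarithmic. We prove this by decompressing the \emph{matrix}. The eigenvalues of the block, together with the trace, suffice to generate a full-size substitute on which any algorithm with a comparable budget behaves as it would on the original. The conclusion is stronger than a minimax bound, since it applies to every task and at every individual spectrum.

\paragraph{Contributions.}
Our basic model is a bounded, orthogonally invariant matrix plus an independent GOE matrix of size $\sigma$. We
\begin{itemize}[leftmargin=*]
\item construct, from the trace and a block of size $k\le n^{1-\gamma}$, a matrix that $q$ adaptive queries distinguish from the original with advantage at most $(\sigma^{-1}\log n)^{C}\sqrt{q+n}/k$, and show that no construction works for $q\gg k^2$;
\item bound the advantage of any adaptive algorithm in distinguishing two nondegenerate spectra of equal trace, in terms of the differences of their moments;
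\item prove that Wishart matrices of aspect ratio below one contain, up to vanishing total variation, a GOE component of size $n^{-\eta}$ for every $\eta>0$, which extends the construction to well-conditioned invariant Gaussian GCMs;
\item determine the exponent $2-4/d$ of the entry complexity of continuous spectral statistics that require $d$ moments, for bounded matrices with small off-diagonal entries ($d\ge3$) and for Gaussian GCMs with identity population ($d\ge5$).
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} states the simulation theorem, describes the construction and treats GCMs. Section~\ref{sec:quantities} gives the exact exponents, and Section~\ref{sec:conclusion} discusses limitations. Complete proofs are in the appendices.

\section{Background and Related Work}\label{sec:related}

FD inverts the compression formula of \citet{NS}: the free cumulants of a corner of relative size $1/\tau$ are $\tau^{1-j}\kappa_j$. DD uses a corresponding scaling of the companion matrix \citep{DD}. We use the first formula unchanged. Our contribution is to show that, with the trace, a bounded number of the resulting cumulants carry all the information available to a comparable entry budget.

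Sampling patterns that are fixed in advance have been studied in detail. \citet{KO} estimate Schatten $d$-norms from sampled entries. For rank $r$, they show that a clique pattern needs $r^{2-4/d}$ entries and that this suffices when $d=3$. The same exponent governs nonadaptive sketches for even $d$ \citep{LNW,LW}. Our moment estimator is a version of the cycle counts used in these works and by \citet{KV}. \citet{BBH} determine, for many fixed patterns, when a partially observed Wishart matrix is close to the GOE.

Adaptivity is well understood for matrix--vector products. There the set of queries is closed under rotations, so invariance reduces adaptive algorithms to canonical ones \citep{SW,Chewi}. The cost of a spectral sum is then governed by polynomial approximation \citep{DEM}. Entry queries have no such symmetry. Permutation symmetry alone replaces $q$ adaptive queries by a block of side $2q$ \citep{GT}, and for dense graphs this quadratic loss is essentially unavoidable \citep{GW}. We obtain a block of side $\sqrt q$, up to logarithms.

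\paragraph{Connection with Stein kernels and decision trees.}
We express a change of spectrum through a high-order derivative of the acceptance probability, in the spirit of higher-order Stein kernels \citep{Fathi}. We then bound that derivative by a weighted Gaussian analogue of the Fourier growth estimates for decision trees \citep{Tal,SSW}. \citet{BS} combined integration by parts with such estimates in their work on Forrelation. Our treatment of Wishart matrices adapts the reverse heat flow of \citet{EPRSY}, applied here to the logarithm of a matrix density.

\section{Decompressing the Matrix}\label{sec:main}

An \emph{algorithm with budget $q$} reads at most $q$ entries of a real symmetric matrix. Each position may depend on earlier answers and on internal randomness, and computation is unrestricted. For two random matrices, define
\[
\dist_q(\bA,\bA')=\sup\big|\Prob(\text{accept }\bA)-\Prob(\text{accept }\bA')\big|,
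\]
where the supremum is over algorithms with budget $q$. This quantity depends only on the two laws. It bounds the total variation distance between the outputs of any such algorithm.

Throughout, $\bU$ is Haar distributed on $SO(n)$, and $\bW$ is an independent GOE matrix with off-diagonal variance $1/n$.

\begin{assumption}[Gaussian-Divisible Invariant Ensemble]\label{ass:main}
The matrix $\bA$ has the law of $\bU\bLa\bU^\T+\sigma\bW$, where $\sigma\in(0,1]$ and $\bLa$ is diagonal with $\|\bLa\|\le1$. The matrix $\bLa$ is deterministic or independent of $(\bU,\bW)$.
\end{assumption}

No other condition is placed on $\bLa$. Its ESD may have atoms, gaps and outliers, and need not converge.

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
For each $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $n\ge C$, $k\le n^{1-\gamma}$ and $\sigma\in(0,1]$. There is a randomized map, depending only on $(n,k,\sigma,\gamma)$, that takes $\Tr\bA$ and the eigenvalues of the leading $k\times k$ block of $\bA$ to an $n\times n$ symmetric matrix $\widehat\bA$. For every $\bA$ satisfying Assumption~\ref{ass:main} with this $\sigma$, and every $q$,
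\[
\dist_q(\bA,\widehat\bA)\le\Big(\frac{\log n}{\sigma}\Big)^{C}\frac{\sqrt{q+n}}{k}.
\]
\end{theorem}
\end{tcolorbox}

The proof is in Appendix~\ref{app:map}. To interpret the result, fix $\sigma$ and $\xi>0$, and take any procedure with budget $n\le q\le n^{2-\xi}$. Running it on $\widehat\bA$ gives a procedure that uses only the trace and the eigenvalues of a block with $q\,\mathrm{polylog}\,n$ entries. The two output laws differ by $o(1)$, uniformly in $\bLa$. Their risks therefore differ by $o(1)$ for every parameter of $\bLa$ and every loss with values in $[0,1]$. The theorem concerns laws: $\widehat\bA$ does not approximate the unread entries of a particular realization.

The budget $k^2$ cannot be exceeded.

\begin{proposition}\label{prop:sharp}
Fix $\sigma\in(0,1]$, and let $q\le n(n+1)/2$ with $q/k^2\to\infty$. For any randomized map from the trace and the entire leading $k\times k$ block to a matrix $\widehat\bA$, some $\bA$ satisfying Assumption~\ref{ass:main} has $\dist_q(\bA,\widehat\bA)\ge\frac12-o(1)$.
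\end{proposition}

\paragraph{The Decompression Map.}
Write $\mu_j(\cdot)$ and $\kappa_j(\cdot)$ for the moments and free cumulants of an ESD. Let $\bB$ be the observed block, and put $\tau=n/k$, $d=\lceil2/\gamma\rceil$ and $\varsigma=\sigma/\sqrt2$. First apply FD and subtract half of the Gaussian variance:
\begin{equation}\label{eq:fd}
\widehat\kappa_j=\tau^{j-1}\kappa_j(\bB)-\varsigma^2\mathbf 1_{j=2},\qquad 2\le j<d.
\end{equation}
Next choose a bounded, nondegenerate, traceless diagonal matrix $\widehat\bGa$ whose cumulants match these up to their sampling error. With fresh $\bU$ and $\bW$, return
\begin{equation}\label{eq:synth}
\widehat\bA=\frac{\Tr\bA}{n}\bI+\bU\widehat\bGa\bU^\T+\varsigma\bW^\circ,
\end{equation}
where $\bW^\circ$ is the traceless part of $\bW$.

\paragraph{What Adaptive Queries Can See.}
The ESD of $\widehat\bGa$ can be far from the true one, because only a few cumulants are matched. The next theorem shows that the difference is invisible. Call a matrix \emph{$h$-spread} if its Hankel matrix $(\mu_{i+l})_{0\le i,l\le d-2}$ has smallest eigenvalue at least $h$.

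\begin{tcolorbox}
\begin{theorem}\label{thm:compare}
For $d\ge3$ and $R\ge1$ there is a constant $C$ with the following property. Let $n\ge C$, $\sigma\in(0,1]$ and $n^{-1/5}\le h\le1$. Let $\bLa,\bLa'$ be $h$-spread diagonal matrices with norm at most $R$ and equal traces. If $\delta=q/n^2\le1$, then
\begin{multline*}
\dist_q\big(\bU\bLa\bU^\T+\sigma\bW,\ \bU\bLa'\bU^\T+\sigma\bW\big)\\
\le\Big(\frac{\log n}{\sigma h}\Big)^{C}\,n\,\Big(\sum_{j=2}^{d-1}|\mu_j(\bLa)-\mu_j(\bLa')|\,\delta^{j/4}+\delta^{d/4}\Big).
\end{multline*}
\end{theorem}
\end{tcolorbox}

This is proved in Appendix~\ref{app:compare}. It says that $q$ adaptive queries resolve the $j$-th moment no more finely than $n^{-1}(n^2/q)^{j/4}$, up to logarithms. The error of \eqref{eq:fd} is about $n^{-1}\tau^{j/2}$. At $q=k^2$ these two scales agree \emph{for every $j$ at once}, and this is the reason for Theorem~\ref{thm:main}.

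\paragraph{Generalized Covariance Matrices.}
Fix $c\in(0,1)$, put $N=\lfloor n/c\rfloor$, and let $\bZ\in\R^{n\times N}$ have independent standard Gaussian entries. A GCM has the form
\begin{equation}\label{eq:gcm}
\bH=\frac1N\bSi^{1/2}\bZ\bD\bZ^\T\bSi^{1/2},
\end{equation}
with population covariance $\bSi$ and a deterministic diagonal matrix $\bD$ of weights. A positive semidefinite matrix cannot contain an exact GOE component. It can contain one up to vanishing total variation.

\begin{proposition}\label{prop:wishart}
Fix $c\in(0,1)$ and $\eta>0$. There is a random symmetric matrix $\bY_0$, independent of $\bW$, such that the total variation distance between $N^{-1}\bZ\bZ^\T$ and $\bY_0+n^{-\eta}\bW$ tends to zero.
\end{proposition}

\begin{theorem}\label{thm:gcm}
Fix $a,c,\gamma,\eta\in(0,1)$. In \eqref{eq:gcm}, let $\bD$ and $\bSi$ have eigenvalues in $[a,1]$, and let $\bSi$ be independent of $\bZ$ with an orthogonally invariant law. Suppose that $k\le n^{1-\gamma}$ and $q+n\le k^2n^{-\eta}$. There is a randomized map from $\Tr\bH$ and the eigenvalues of the leading $k\times k$ block to a matrix $\widehat\bH$ such that $\dist_q(\bH,\widehat\bH)\to0$. The map does not depend on $\bD$ or on the law of $\bSi$, and the convergence is uniform in both.
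\end{theorem}

The hypothesis covers $\bSi=\bI$ and populations with Haar eigenvectors. Both results are proved in Appendix~\ref{app:gcm}.

\section{Spectral Quantities}\label{sec:quantities}

We now determine the cost of individual statistics. Let $J\subset[-1,1]$ be a compact interval of positive length, and let $\Psi$ be a weakly continuous real function of probability measures on $J$. Define
\[
\omega_d=\tfrac12\max\big\{|\Psi(\nu)-\Psi(\nu')|:\ \mu_j(\nu)=\mu_j(\nu')\text{ for }j\le d\big\}.
\]
By compactness, $\omega_d$ decreases to zero. We say that $\Psi$ \emph{requires $d$ moments at accuracy $\varepsilon$} if $\omega_d<\varepsilon<\omega_{d-1}$. For a spectral sum $\Psi(\nu)=\int f\,\dd\nu$, Hahn--Banach duality identifies $\omega_d$ with the best uniform error in approximating $f$ by a polynomial of degree $d$.

Call a symmetric matrix \emph{flat} if its off-diagonal entries are at most $n^{-1/2}\log n$ in absolute value. Write $\nu_\bA$ for the ESD of $\bA$. The \emph{entry complexity} of a task is the smallest budget that achieves error at most $\varepsilon$ with probability at least $2/3$ on every instance.

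\begin{theorem}\label{thm:exponent}
Fix $\Psi$ and $\varepsilon$, and suppose that $\Psi$ requires $d$ moments at accuracy $\varepsilon$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $d\ge3$, estimating $\Psi(\nu_\bA)$ over flat matrices with spectrum in $J$ has entry complexity $n^{2-4/d}$, up to powers of $\log n$.
\item Let $d\ge5$, $J\subset(0,1]$ and $c\in(0,1)$. Over GCMs \eqref{eq:gcm} with $\bSi=\bI$ and unknown weights in $J$, estimating $\Psi(\nu_\bD)$ from the entries of $\bH$ has entry complexity $n^{2-4/d+o(1)}$.
\end{enumerate}
In both cases a random principal submatrix attains the upper bound.
\end{theorem}

The proof is in Appendix~\ref{app:exponent}. Part (a) assumes neither invariance nor a Gaussian component.

\paragraph{Moments.}
For $f(x)=x^d$ on $[-1,1]$, we have $\omega_{d-1}=2^{1-d}$ and $\omega_d=0$. So for $d\ge3$ and $\varepsilon<2^{1-d}$, the exponent $2-4/d$ known for cliques \citep{KO} is optimal on flat matrices among all adaptive algorithms.

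\paragraph{Inverse Traces.}
For $f(x)=1/x$ on $[1/\varkappa,1]$, Chebyshev's formula gives $\omega_d=\frac{\varkappa-1}{2}\big(\frac{\sqrt\varkappa-1}{\sqrt\varkappa+1}\big)^d$. The exponent on flat matrices is therefore $2-4/\lceil s\rceil$, where
\[
s=\log\frac{\varkappa-1}{2\varepsilon}\Big/\log\frac{\sqrt\varkappa+1}{\sqrt\varkappa-1},
\]
provided that $s>2$ is not an integer.

\paragraph{The Cost of Unknown Weights.}
If $\bD=\bI$ and $\bSi$ is bounded and diagonal, a setting where DD is exact, then $H_{ii}=\Sigma_{ii}+o(1)$. A bounded number of sampled diagonal entries then gives the limiting spectrum to any fixed accuracy. Now take $\bSi=\bI$ and let the weights vary in an interval $J\subset(0,1]$, however short. The limit of $\mu_d(\bH)$ is $c^{d-1}\mu_d(\bD)$ plus a polynomial in lower moments, so it requires $d$ moments at small accuracy. By part (b), no algorithm with budget $n^{2-\xi}$, for any fixed $\xi>0$, consistently estimates the spectrum over this class. The approximation error of DD for GCMs thus reflects an obstruction shared by all methods with such a budget.

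\section{Conclusions}\label{sec:conclusion}

For Gaussian-divisible invariant ensembles, the trace and the eigenvalues of one block simulate every algorithm that reads a comparable number of entries. In the range of Theorem~\ref{thm:main}, and for fixed $\sigma$, better entry selection can save at most logarithmic factors. The same holds up to $n^{o(1)}$ for the GCMs of Theorem~\ref{thm:gcm}. Larger savings require further assumptions or another form of access, such as matrix--vector products.

\paragraph{Limitations.}
The simulation theorem needs a Gaussian component, exact or approximate. It does not cover a noiseless matrix $\bU\bLa\bU^\T$, GCMs with $c\ge1$ or with an unknown diagonal population, or blocks of size proportional to $n$. We have not optimized the logarithmic factors, which may be large at practical sizes. The lower bound in Theorem~\ref{thm:exponent}(a) also holds over all symmetric matrices with spectrum in $J$, but the upper bound uses flatness. We leave the exact exponent without flatness open.

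\appendix

\section{Notation and Conventions}\label{app:notation}

We write $\tr$ for the normalized trace, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Constants $C,c_0>0$ may change from line to line. They depend only on fixed parameters such as $d$, $j$ and $R$, and $n$ is large in terms of these.

Symmetric matrices carry the Frobenius inner product. An orthonormal basis $(\bE_e)_{e\in\mathcal E}$ consists of the matrices $\mathbf e_i\mathbf e_i^\T$ and $(\mathbf e_i\mathbf e_l^\T+\mathbf e_l\mathbf e_i^\T)/\sqrt2$, $i<l$. Reading an entry is the same as reading a coordinate in this basis. The coordinates of $\bW$ are independent $\mathcal N(0,2/n)$ variables. For a polynomial $P(\bX)$, the operator $P(\nabla)$ is obtained by substituting $\nabla=\sum_e\bE_e\partial_e$ for $\bX$.

The quantity $\dist_q$ satisfies the triangle inequality and is at most the total variation distance. For two mixtures, it is at most the mean distance between their components under any coupling. We use the following standard facts.

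\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Concentration} \citep{AGZ}. An $L$-Lipschitz function of $\bU$ or of $\bW$, in the Frobenius norm, deviates from its mean by more than $s$ with probability at most $2e^{-c_0ns^2/L^2}$. Also $\Prob(\|\bW\|>3)\le2e^{-c_0n}$. If $f$ is $1$-Lipschitz, then $\Tr f(\cdot)$ is $\sqrt k$-Lipschitz on $k\times k$ symmetric matrices.
\item \emph{Heat flow on $SO(n)$.} In the Frobenius metric, the Ricci curvature is $\rho=(n-2)/4$ \citep{AGZ}, and the diameter is at most $\pi\sqrt n$. If $|f|\le1$, the reverse Poincar\'e inequality gives $|\nabla e^{t\Delta}f|^2\le\rho/(e^{2\rho t}-1)$ \citep[Theorem~4.7.2]{BGL}.
\item \emph{Martingales} \citep[Chapter~IV]{RY}. A continuous local martingale $Y$ started at zero satisfies $\Prob(\sup Y^2>\lambda^2v,\ \langle Y\rangle\le v)\le2e^{-\lambda^2/2}$. The coefficient of $z^j$ in $\exp(zY-z^2\langle Y\rangle/2)$ is the $j$-fold iterated It\^o integral of $Y$.
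\item \emph{Wick expansions} \citep{Red}. If $\|\bM\|\le R$ and $\sigma\le1$, then $\E\mu_j(\bM+\sigma\bW)=\mu_j(\nu_\bM\boxplus\mathrm{sc}_\sigma)+O(1/n)$, where $\mathrm{sc}_\sigma$ is the semicircle law of variance $\sigma^2$. If $\bH=N^{-1}\bZ\bD\bZ^\T$ with $\|\bD\|\le1$, then $\mu_j(\bH)$ has variance $O(n^{-2})$. Its mean is within $O(1/n)$ of the $j$-th moment of the law with free cumulants $c^{l-1}\mu_l(\bD)$, $l\ge1$.
\end{enumerate}

\section{Comparing Two Spectra}\label{app:compare}

This appendix proves Theorem~\ref{thm:compare}. Appendix~\ref{app:stein} shows that a perturbation preserving $j-1$ moments acts through derivatives of order $j$. Appendix~\ref{app:adaptive} bounds those derivatives for an adaptive algorithm. Appendix~\ref{app:path} integrates the bound along a path of spectra.

\subsection{A Higher-Order Stein Identity}\label{app:stein}

For antisymmetric $\bS$, let $\partial_\bS f(\bU)=\frac{\dd}{\dd t}f(e^{t\bS}\bU)|_{t=0}$. The Laplacian on $SO(n)$ is $\Delta=\sum_\bS\partial_\bS^2$, summed over an orthonormal basis.

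\begin{lemma}\label{lem:green}
There is a signed measure $g$ on $SO(n)$, of total variation at most $C\log n/n$, with the following property. If $f$ is smooth with mean zero, then $F(\bU)=\int f(\bU\bV)\,g(\dd\bV)$ satisfies $-\Delta F=f$.
\end{lemma}

\begin{proof}
Let $g_t$ be the heat kernel measure started at the identity, minus Haar measure. By (F2), its total variation is at most
\[
\min\Big\{2,\ \pi\sqrt{n\rho/(e^{2\rho t}-1)}\Big\}.
\]
Use the first bound for $t\le\rho^{-1}\log n$ and the second afterwards. Then $g=\int_0^\infty g_t\,\dd t$ has total variation at most $(2\log n+3)/\rho$. Finally, $F=\int_0^\infty e^{t\Delta}f\,\dd t$, so $-\Delta F=f$.
\end{proof}

A \emph{word of length $l$} is a function of $\bU$ and a symmetric matrix $\bX$ of the form
\[
\Tr(\bX\bK_1\bX\bK_2\cdots\bX\bK_l),\qquad\bK_i=\bU\tens C_i\bU^\T,\quad\|\tens C_i\|\le1.
\]
The real matrices $\tens C_i$ need not be symmetric. A \emph{mixture of mass $m$} is an integral of such words against a signed measure on $(\tens C_1,\dots,\tens C_l)$ of total variation at most $m$.

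\begin{lemma}\label{lem:stein}
Let $\bLa,\bXi$ be diagonal, with $\|\bLa\|\le R$ and $\Tr(\bXi\bLa^i)=0$ for $0\le i\le j-2$. There is a mixture $P_j$ of words of length $j$, of mass $C\|\bXi\|(\log n/n)^{j-1}$, such that every smooth $\Phi$ satisfies
\begin{equation}\label{eq:stein}
\frac{\dd}{\dd\theta}\E\,\Phi\big(\bU(\bLa+\theta\bXi)\bU^\T\big)\Big|_{\theta=0}=\E\big[(P_j(\bU;\nabla)\Phi)(\bU\bLa\bU^\T)\big].
\end{equation}
\end{lemma}

\begin{proof}
Put $\bM=\bU\bLa\bU^\T$. We construct $P_1,\dots,P_j$, each satisfying \eqref{eq:stein} for all $\Phi$. The chain rule gives $P_1=\Tr(\bX\bU\bXi\bU^\T)$. Suppose that $P_l$ has been constructed and $l<j$.

We first show that $\E P_l(\bU;\cdot)=0$. Take $\Phi$ to be a homogeneous polynomial of degree $l$. Then $\E\Phi(\bU\bLa\bU^\T)$ is a symmetric polynomial of degree $l$ in the eigenvalues, and hence a polynomial in $\Tr\bLa,\dots,\Tr\bLa^l$. These traces have zero derivative in the direction $\bXi$, so the left side of \eqref{eq:stein} vanishes. The right side is the constant $(\E P_l)(\nabla)\Phi$. Since $\Phi$ is arbitrary, $\E P_l=0$.

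Set $Q(\bU;\bX)=\int P_l(\bU\bV;\bX)\,g(\dd\bV)$, so that $-\Delta Q=P_l$ by Lemma~\ref{lem:green}. Replacing $\bU$ by $\bU\bV$ only conjugates the $\tens C_i$. Thus $Q$ is a mixture whose mass is $C\log n/n$ times that of $P_l$. Integrate by parts on $SO(n)$, using $\partial_\bS\bM=[\bS,\bM]$. This gives \eqref{eq:stein} with
\[
P_{l+1}(\bU;\bX)=\sum_\bS\Tr([\bS,\bM]\bX)\,\partial_\bS Q(\bU;\bX).
\]
The coefficient $\Tr([\bS,\bM]\bX)$ is the inner product of $\bS$ with the antisymmetric matrix $[\bX,\bM]$. Hence $P_{l+1}$ is $\partial_\bS Q$ evaluated at $\bS=[\bX,\bM]$. On a word, this derivative replaces one factor $\bK_i$ at a time by
\[
[[\bX,\bM],\bK_i]=\bX\bM\bK_i-\bM\bX\bK_i-\bK_i\bX\bM+\bK_i\bM\bX.
\]
The result is a sum of $4l$ words of length $l+1$ with coefficients at most $R$ in absolute value. This completes the induction.
\end{proof}

\subsection{Derivatives of an Adaptive Algorithm}\label{app:adaptive}

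\begin{lemma}\label{lem:tree}
Let $\Phi(x)$ be the probability that an algorithm reading $q$ coordinates accepts $x+sz\in\R^{\mathcal E}$, where $z$ is standard Gaussian and $2\le j\le q\le|\mathcal E|$. For any array $T$ on $\mathcal E^j$ and any $x$,
\[
\Big|\sum_{e\in\mathcal E^j}T(e)\,\partial_{e_1}\cdots\partial_{e_j}\Phi(x)\Big|\le C\,\frac{(\log|\mathcal E|)^{j/2}}{s^{j}}\,\Theta,\qquad\Theta^2=\max_{|\mathcal M|=q}\ \sum_{e\in\mathcal M^j}T(e)^2.
\]
\end{lemma}

\begin{proof}
We may assume that $\Theta=1$, and that the algorithm is deterministic and reads exactly $q$ distinct coordinates. Since $q\ge j$, all entries of $T$ are at most $1$ in absolute value.

The noise values met by the algorithm are independent standard Gaussians. Realize them as the unit increments of a Brownian motion $\beta$ on $[0,q]$. Let $e(t)$ be the coordinate read at step $\lceil t\rceil$. This process is predictable. Let $\mathcal M$ be the final set of coordinates and $\chi$ the indicator of acceptance. Comparing the densities of the answers under $x+u$ and under $x$ gives
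\[
\Phi(x+u)=\E\Big[\chi\exp\Big(\frac1s\int_0^qu_{e(t)}\,\dd\beta(t)-\frac1{2s^2}\int_0^qu_{e(t)}^2\,\dd t\Big)\Big].
\]
Gaussian tails justify differentiation under the expectation.

For $w\in\mathcal E^j$, let $Y_w(t)=T(w)$. For each shorter tuple $w$, define recursively
\[
Y_w(t)=\int_0^tY_{(e(r),w)}(r)\,\dd\beta(r).
\]
By (F3), the derivative in the statement is $s^{-j}$ times a sum of $j!$ terms. Each term is $\E[\chi Y_\emptyset(q)]$ for the array $T$ with its arguments permuted. Permuting the arguments preserves $\Theta$. It therefore suffices to prove $\E|Y_\emptyset(q)|\le C(\log|\mathcal E|)^{j/2}$.

For $w\in\mathcal E^{j-l}$, put
\[
V_w=\sum_{e\in\mathcal M^l}\big(T(e,w)^2+q^{-j}\big).
\]
Then $q^{-j}\le V_w\le2q^j$ and $V_\emptyset\le2$. For $l\ge1$, also $V_w=\sum_{e\in\mathcal M}V_{(e,w)}$.

Fix $\lambda\ge1$. Apply the inequality in (F3) for every $l\ge1$, every $w\in\mathcal E^{j-l}$, and every $v=(2\lambda^2)^{l-1}2^i$ with $i$ an integer and $q^{-j}\le2^i\le4q^j$. This is a deterministic family of polynomial size in $|\mathcal E|$. So, outside an event of probability $|\mathcal E|^Ce^{-\lambda^2/2}$, all of the implications
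\[
\langle Y_w\rangle_q\le v\ \Longrightarrow\ \sup_tY_w(t)^2\le\lambda^2v
\]
hold simultaneously.

When they hold, we claim that $\sup_tY_w(t)^2\le(2\lambda^2)^lV_w$ for every $w\in\mathcal E^{j-l}$. This is clear for $l=0$. Each coordinate of $\mathcal M$ occupies one unit of time, so the claim for $l-1$ gives
\[
\langle Y_w\rangle_q\le\sum_{e\in\mathcal M}\sup_tY_{(e,w)}(t)^2\le(2\lambda^2)^{l-1}V_w.
\]
Choosing $2^i\in[V_w,2V_w)$ proves the claim for $l$. In particular,
\[
\Prob\big(Y_\emptyset(q)^2>2(2\lambda^2)^j\big)\le|\mathcal E|^Ce^{-\lambda^2/2}\qquad\text{for all }\lambda\ge1.
\]
Integrating this tail bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:direction}
Let $j\ge2$, and let $\bLa,\bXi$ be as in Lemma~\ref{lem:stein}. For any algorithm with budget $q=\delta n^2$,
\[
\Big|\frac{\dd}{\dd\theta}\Prob\big(\text{accept }\bU(\bLa+\theta\bXi)\bU^\T+\sigma\bW\big)\Big|_{\theta=0}\Big|\le C\|\bXi\|\,\frac{(\log n)^{3j/2}}{\sigma^j}\,n\,\delta^{j/4}.
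\]
\end{lemma}

\begin{proof}
After adjusting $C$, we may assume $j\le q\le|\mathcal E|$. For fixed $\bU$, a word corresponds to the array $T(e)=\Tr(\bE_{e_1}\bK_1\cdots\bE_{e_j}\bK_j)$. Let $\bF_i$ be the entrywise square of $\bK_i$. Its row and column sums are at most $1$, so $\|\bF_i\|\le1$.

Given $\mathcal M$ of size $q$, let $\tens Q$ be the symmetric zero--one matrix marking its positions. Then $\|\tens Q\|_F^2\le2q$. Apply Cauchy--Schwarz over the orientations of the off-diagonal positions to obtain
\[
\sum_{e\in\mathcal M^j}T(e)^2\le\Tr(\tens Q\bF_1\cdots\tens Q\bF_j)\le\|\tens Q\|_F^j\le(2q)^{j/2}.
\]
The middle inequality uses $j\ge2$. Now combine Lemma~\ref{lem:stein} with Lemma~\ref{lem:tree}, taking $s=\sigma\sqrt{2/n}$. The derivative is at most
\[
C\|\bXi\|\Big(\frac{\log n}{n}\Big)^{j-1}\Big(\frac{n\log n}{\sigma^2}\Big)^{j/2}q^{j/4},
\]
which gives the stated bound.
\end{proof}

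\subsection{Joining Two Spectra}\label{app:path}

\begin{lemma}\label{lem:path}
Let $\bLa,\bLa'$ be as in Theorem~\ref{thm:compare}, with entries in increasing order. They are joined by a piecewise $C^1$ path $(\bLa_\theta)_{0\le\theta\le1}$ of $(h/2)$-spread diagonal matrices such that $\|\bLa_\theta\|\le2R$, $\|\dot\bLa_\theta\|\le Ch^{-3}$, and
\begin{equation}\label{eq:linear}
\mu_j(\bLa_\theta)=(1-\theta)\mu_j(\bLa)+\theta\mu_j(\bLa'),\qquad1\le j<d.
\end{equation}
\end{lemma}

\begin{proof}
Let $r=\lceil Lh^{-2}\rceil$, with $L$ a large constant. Split the indices into residue classes modulo $r$. During the $i$-th time interval of length $1/r$, move the entries of the $i$-th class linearly from their values in $\bLa$ to their values in $\bLa'$. Call this path $\bX_\theta$. Its speed is at most $2Rr$.

The entries are sorted. So replacing each run of $r$ consecutive entries of $\bLa$ or $\bLa'$ by its first entry changes them by at most $2Rr$ in total. Each complete run contains every class once, and the moving class has at most $n/r+1$ members. It follows that $\bX_\theta$ satisfies \eqref{eq:linear} for all $j\le2d$ with error
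\[
O(1/r+r/n)=O(h^2/L).
\]
Here we used $h\ge n^{-1/5}$. In particular, $\bX_\theta$ is $(3h/4)$-spread when $L$ is large.

To remove the error, define for $b\in\R^{d-1}$
\[
G(\bX,b)=\Big(\mu_j\Big(\bX+\sum_{l=0}^{d-2}b_l\bX^l\Big)\Big)_{j=1}^{d-1}.
\]
Its Jacobian in $b$ at $(\bX_\theta,0)$ is $\mathcal J=(j\mu_{j-1+l}(\bX_\theta))_{j,l}$, whose smallest singular value is at least $3h/4$. Its second derivatives in $b$ are bounded for $|b|\le1$. Let $m(\theta)$ be the vector of right sides of \eqref{eq:linear}. For small $c_0$, the map
\[
b\mapsto b-\mathcal J^{-1}\big(G(\bX_\theta,b)-m(\theta)\big)
\]
is a $\frac12$-contraction on $|b|\le c_0h$. For large $L$, it maps this ball into its interior.

Let $b(\theta)$ be the fixed point. It vanishes at both endpoints. By the implicit function theorem it is piecewise $C^1$, with $|\dot b|\le Cr/h$. Put $\bLa_\theta=\bX_\theta+\sum_lb_l(\theta)\bX_\theta^l$. This path satisfies \eqref{eq:linear} and the speed bound. It satisfies the norm and spread bounds when $c_0$ is small.
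\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Sorting the entries does not change the two laws, so we may use the path above. Write $\Delta_j=\mu_j(\bLa')-\mu_j(\bLa)$. By \eqref{eq:linear},
\[
\tr(\dot\bLa_\theta\bLa_\theta^{j-1})=\Delta_j/j\quad(1\le j<d),\qquad\Delta_1=0.
\]
Fix $\theta$, and let $p_0,\dots,p_{d-2}$ be the orthonormal polynomials of $\nu_{\bLa_\theta}$. Their coefficient vectors have norm at most $\sqrt{2/h}$. Define
\[
\bXi_j=\tr\big(\dot\bLa_\theta\,p_{j-1}(\bLa_\theta)\big)\,p_{j-1}(\bLa_\theta)\quad(1\le j<d),\qquad\bXi_d=\dot\bLa_\theta-\sum_{j<d}\bXi_j.
\]
Each $\bXi_j$ is orthogonal to $\bI,\bLa_\theta,\dots,\bLa_\theta^{j-2}$. Moreover,
\[
\bXi_1=0,\qquad\|\bXi_j\|\le\frac Ch\sum_{i=2}^j|\Delta_i|\quad(j<d),\qquad\|\bXi_d\|\le Ch^{-3}.
\]
The derivative of the acceptance probability is linear in the direction. Apply Lemma~\ref{lem:direction} to each $\bXi_j$, use $\delta^{j/4}\le\delta^{i/4}$ for $i\le j$, and integrate over $\theta$.
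\end{proof}

\section{Analysis of the Decompression Map}\label{app:map}

\subsection{Accuracy of the Decompressed Cumulants}

\begin{lemma}\label{lem:cumulants}
Fix $j$ and $R$, and let $\bM$ be symmetric with $\|\bM\|\le R$. Each of the following holds with probability at least $1-n^{-2}$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\sigma\le1$, then $|\mu_j(\bM+\sigma\bW)-\mu_j(\nu_\bM\boxplus\mathrm{sc}_\sigma)|\le C\log n/n$.
\item If $j\ge2$, $\sqrt n\le k\le n$, and $\bB$ is the leading $k\times k$ block of $\bU\bM\bU^\T$, then
\[
|\tau^{j-1}\kappa_j(\bB)-\kappa_j(\bM)|\le C\tau^{j/2}\log n/n.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), replace $x^j$ by a Lipschitz function that agrees with it on $[-R-3,R+3]$, and apply (F1) and (F4).

For (ii), cumulants of order at least two are invariant under shifts, so assume $\Tr\bM=0$. The law of $\bB$ is unchanged if $\bU$ is Haar on $O(n)$. For pairings of $\{1,\dots,2l\}$, use the metric $|\pi,\pi'|=l-\#(\pi\vee\pi')$. Let $\pi_0=\{(2,3),\dots,(2l,1)\}$ and $\pi_1=\{(1,2),\dots,(2l-1,2l)\}$, so that $|\pi_0,\pi_1|=l-1$. The orthogonal Weingarten formula \citep{CS} states that
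\[
\E\Tr\bB^l=\sum_{\pi,\pi'}n^{-l-|\pi,\pi'|}\big(w_{\pi,\pi'}+O(1/n)\big)\,k^{\#(\pi\vee\pi_0)}\prod_{b\in\pi'\vee\pi_1}\Tr\bM^{|b|/2},
\]
where $w_{\pi,\pi'}$ does not depend on $n$. Each term is $O(n^\chi\tau^{-v})$, where
\[
v=\#(\pi\vee\pi_0),\qquad\chi=l-|\pi_0,\pi|-|\pi,\pi'|-|\pi',\pi_1|\le1.
\]
Since $\Tr\bM=0$, a nonzero term has $|\pi',\pi_1|\ge l/2$, and so $v-\chi\ge l/2$. Hence $n^\chi\tau^{-v}\le k^\chi\tau^{-l/2}$. The terms with $\chi\le0$, and all the $O(1/n)$ corrections, thus contribute $O(\tau^{-l/2})$.

The remaining sum is $k$ times a function of $\tau$ and the moments of $\bM$. To identify it, replace $\bM$ by $\bM\otimes\bI_m$ and $k$ by $km$, and let $m\to\infty$. By asymptotic freeness \citep{CS} and the compression formula \citep{NS}, this function is the $l$-th moment of the law with cumulants $\tau^{1-i}\kappa_i(\bM)$. Put $\widetilde\bB=\sqrt\tau\,\bB$. We have shown that $\E\mu_l(\widetilde\bB)$ is within $O(1/k)$ of the $l$-th moment of the law with cumulants $\tau^{1-i/2}\kappa_i(\bM)$. These cumulants are bounded, because $\kappa_1(\bM)=0$.

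For a unit vector $\mathbf v$, the form $\mathbf v^\T\bB\mathbf v$ has mean zero and is $C$-Lipschitz in $\bU$. By (F1) and a net of size $9^k$, we have $\|\widetilde\bB\|\le C$ outside an event of probability $e^{-k}$. Since $k\ge\sqrt n$ and always $\|\widetilde\bB\|\le C\sqrt n$, we may replace $x^l$ by a Lipschitz function $f$ with negligible error. The function $\Tr f(\widetilde\bB)$ is Lipschitz in $\bU$ with constant $C\sqrt{k\tau}=C\sqrt n$. By (F1), $\mu_l(\widetilde\bB)$ is within $C\log n/k$ of its mean for all $l\le j$, with the required probability.

Cumulants are polynomials in moments, so
\[
\tau^{j/2}\kappa_j(\bB)=\tau^{1-j/2}\kappa_j(\bM)+O(\log n/k).
\]
Multiplying by $\tau^{j/2-1}$ proves (ii).
\end{proof}

\subsection{A Normal Form}

Fix $d\ge3$. Call a diagonal matrix \emph{admissible} if it is traceless, has norm at most $8$, and is $h$-spread with $h=c_0\sigma^{2d}$. The small constant $c_0$ depends on $d$ and is fixed in the next proof. Recall that $\varsigma=\sigma/\sqrt2$, and write
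\[
\bA(t,\bGa)=t\bI+\bU\bGa\bU^\T+\varsigma\bW^\circ.
\]

\begin{lemma}\label{lem:normal}
Suppose that $n^{-1/(20d)}\le\sigma\le1$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Any $\bA$ satisfying Assumption~\ref{ass:main} can be realized as $\bA(t,\bGa)$, with $t=\tr\bA$ and $(t,\bGa)$ independent of $(\bU,\bW^\circ)$. With probability $1-O(n^{-2})$, the matrix $\bGa$ is admissible and
\[
\kappa_j(\bGa)=\kappa_j(\bA)-\varsigma^2\mathbf 1_{j=2}+O(\log n/n),\qquad2\le j<d.
\]
\item Let $\bGa,\bGa'$ be admissible, $t\in\R$, and $\delta=(q+n)/n^2\le1$. Then
\[
\dist_q\big(\bA(t,\bGa),\bA(t,\bGa')\big)\le\Big(\frac{\log n}{\sigma}\Big)^Cn\Big(\sum_{j=2}^{d-1}|\kappa_j(\bGa)-\kappa_j(\bGa')|\,\delta^{j/4}+\delta^{d/4}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), split the noise as $\varsigma\bW_1+\varsigma\bW_2$ with independent GOE matrices. Let $\bGa$ list the eigenvalues of the traceless part of $\bU\bLa\bU^\T+\varsigma\bW_1$. This matrix is orthogonally invariant, and $\Tr\bW_2$ is independent of $\bW_2^\circ$. This gives the representation. The norm bound follows from (F1). The cumulant estimate follows from Lemma~\ref{lem:cumulants}(i), applied conditionally on $\bU\bLa\bU^\T+\varsigma\bW_1$.

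It remains to check that $\bGa$ is spread. Let $\nu$ be the centered version of $\nu_{\bLa}\boxplus\mathrm{sc}_\varsigma$. It is supported in $[-4,4]$ and has density at most $1/(\pi\varsigma)\le1/\sigma$ \citep{Biane}. Let $P$ be a polynomial of degree at most $d-2$, and put $m=\int P^2\,\dd\nu$. The set $\{x\in[-4,4]:P(x)^2\le2m\}$ has $\nu$-measure at least $1/2$, and hence length at least $\sigma/2$. The Remez inequality gives
\[
\sup_{[-4,4]}P^2\le2m\,(64/\sigma)^{2(d-2)}.
\]
So the Hankel matrix of $\nu$ is at least $2c_0\sigma^{2d}\bI$ for a suitable $c_0$. By Lemma~\ref{lem:cumulants}(i), the Hankel matrix of $\bGa$ differs from it by $O(\log n/n)=o(\sigma^{2d})$.

For (ii), an algorithm with access to $\bU\bGa\bU^\T+\varsigma\bW$ can read the diagonal and learn $\Tr\bW$. It can then answer queries about $\bA(t,\bGa)$. Apply Theorem~\ref{thm:compare} with budget $q+n$, noting that $h\ge n^{-1/5}$. Finally, the moment--cumulant formula gives $|\mu_j(\bGa)-\mu_j(\bGa')|\le C\sum_{i=2}^j|\kappa_i(\bGa)-\kappa_i(\bGa')|$.
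\end{proof}

\subsection{The Simulation Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d=\lceil2/\gamma\rceil\ge3$ and $u=\sqrt{q+n}/k$. Take the constant in the theorem to be at least $20d$. The claim is then trivial unless $u\le1$ and $\sigma\ge n^{-1/(20d)}$, so assume both. In particular, $k\ge\sqrt n$.

Let $\widehat\bGa$ be the lexicographically smallest admissible matrix such that
\begin{equation}\label{eq:fit}
|\kappa_j(\widehat\bGa)-\widehat\kappa_j|\le C_1\tau^{j/2}\log n/n,\qquad2\le j<d,
\end{equation}
where $\widehat\kappa_j$ is given by \eqref{eq:fd} and $C_1$ is a large constant. The feasible set is compact. If it is empty, take $\widehat\bGa=0$. Define $\widehat\bA$ by \eqref{eq:synth}.

Realize $\bA$ as in Lemma~\ref{lem:normal}(i). It is orthogonally invariant, and $\|\bA\|\le4$ outside an exponentially small event. So Lemma~\ref{lem:cumulants}(ii) applies conditionally on its spectrum. The two lemmas show that, with probability $1-O(n^{-2})$, the true $\bGa$ is admissible and satisfies \eqref{eq:fit}. On this event $\widehat\bGa$ is admissible too, and
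\[
|\kappa_j(\widehat\bGa)-\kappa_j(\bGa)|\le2C_1\tau^{j/2}\log n/n.
\]

Condition on $(t,\bGa,\widehat\bGa)$, and compare $\bA(t,\bGa)$ with $\bA(t,\widehat\bGa)$, both formed with fresh $\bU$ and $\bW$. Their unconditional laws are those of $\bA$ and $\widehat\bA$. In Lemma~\ref{lem:normal}(ii) we have $\delta^{j/4}=(u/\tau)^{j/2}$. Therefore
\[
\dist_q(\bA,\widehat\bA)\le\Big(\frac{\log n}{\sigma}\Big)^C\Big(\sum_{j=2}^{d-1}u^{j/2}+n\tau^{-d/2}u^{d/2}\Big)+O(n^{-2}).
\]
Since $\tau\ge n^\gamma$, we have $n\tau^{-d/2}\le1$. As $n^{-1/2}\le u\le1$, the right side is at most $(\sigma^{-1}\log n)^Cu$ after increasing $C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Put $v=(k\sqrt q)^{-1/2}$, so that $kv\to0$ and $v\sqrt q\to\infty$. Compare $\sigma\bW$ with $\sigma\sqrt{1+v}\,\bW$. The first satisfies Assumption~\ref{ass:main}. The second does so up to $o(1)$ in total variation: take $\bLa$ to be the spectrum of $\sigma\sqrt v\,\bW_1$, replaced by zero if its norm exceeds one.

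The block and the trace are functions of $O(k^2)$ independent centered Gaussians, whose variances differ by the factor $1+v$ between the two models. Their laws are thus at total variation distance $O(kv)\to0$, and so are the two synthetic matrices. On the other hand, the sum of squares of $q$ coordinates distinguishes the two original matrices with advantage $1-o(1)$. The triangle inequality gives the claim.
\end{proof}

\section{Generalized Covariance Models}\label{app:gcm}

\subsection{Reversing the Heat Flow}

\begin{proof}[Proof of Proposition~\ref{prop:wishart}]
Here $\Delta$ is the Laplacian on symmetric matrices. Adding $\sqrt t\,\bW$ applies $e^{t\Delta/n}$ to a density. We construct an approximate solution of the reverse equation up to time $t=n^{-2\eta}$.

Let $\Omega_b=\{\bY\succ b\bI\}$, and fix $b>0$ with $3b<(1-\sqrt c)^2$. Then $N^{-1}\bZ\bZ^\T\in\Omega_{3b}$ with probability tending to one. Its density on positive definite matrices is $u_0=e^{-n^2F_0}$, where
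\[
F_0(\bY)=\mathrm{const}+\frac N{2n}\tr\bY-\frac{N-n-1}{2n}\tr\log\bY.
\]

\emph{Step 1: an approximate solution.} Write $\mathcal DF=n\nabla F$. For $u_s=e^{-n^2F}$,
\begin{equation}\label{eq:residual}
\mathcal R_s:=\frac{(\partial_s+\Delta/n)u_s}{u_s}=-n^2\Big(\partial_sF-\tr\big[(\mathcal DF)^2\big]+\frac{\Delta F}{n}\Big).
\end{equation}
Define recursively
\[
(l+1)F_{l+1}=\sum_{i=0}^l\tr(\mathcal DF_i\,\mathcal DF_{l-i})-\frac{\Delta F_l}{n}.
\]
Each $F_l$ with $l\ge1$ is a polynomial in finitely many of the traces $\tr\bY^{-i}$, with degree and coefficients bounded in $n$. This follows by induction from $\mathcal D\tr f(\bY)=f'(\bY)$ and the identities
\begin{gather*}
\frac1{n^2}\sum_e\Tr(\bE_e\bY^{-i}\bE_e\bY^{-m})=\frac12\Big(\tr\bY^{-i}\tr\bY^{-m}+\frac1n\tr\bY^{-i-m}\Big),\\
\frac{\Delta(FG)}n=F\frac{\Delta G}n+G\frac{\Delta F}n+\frac2{n^2}\tr(\mathcal DF\,\mathcal DG).
\end{gather*}
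Fix an integer $L>1/\eta$ and take $F=\sum_{l\le L}s^lF_l$. The powers $s^0,\dots,s^{L-1}$ cancel in \eqref{eq:residual}. Hence, uniformly on $\Omega_b$ and for $s\le t$,
\[
|\mathcal R_s|\le Cn^2t^L=o(1),\qquad\|\mathcal DF\|\le C.
\]

\emph{Step 2: an upper bound on its mass.} Equation \eqref{eq:residual} can be written as $\partial_su_s+\operatorname{div}(-u_s\mathcal DF)=\mathcal R_su_s$. Flow lines of $-\mathcal DF$ move by at most $Ct$ in operator norm. So the flow run backward from $\Omega_{2b}$ at time $t$ stays in $\Omega_b$, and it is injective. Liouville's formula gives
\begin{equation}\label{eq:mass}
\int_{\Omega_{2b}}u_t\le e^{t\sup|\mathcal R|}\int u_0=1+o(1).
\end{equation}
Let $\bY_0$ have density proportional to $u_t\mathbf 1_{\Omega_{2b}}$.

\emph{Step 3: a lower bound after smoothing.} Fix $\bY\in\Omega_{3b}$. Let $\bX_s$ be Brownian motion with generator $\Delta/n$, started at $\bY$ and stopped on leaving $\Omega_{2b}$. By It\^o's formula, up to the exit time,
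\[
\frac{u_s(\bX_s)}{u_0(\bY)}\exp\Big(-\int_0^s\mathcal R_r(\bX_r)\,\dd r\Big)
\]
is the Girsanov density that adds the bounded drift $-2\mathcal DF$. Under the tilted law, the drift contributes $O(t)$ in operator norm. The martingale part stays below $b/2$ with probability $1-O(\sqrt t)$, by Doob's inequality. The tilted process therefore exits before time $t$ with probability $o(1)$, uniformly in $\bY$. It follows that
\[
\E\big[(u_t\mathbf 1_{\Omega_{2b}})(\bY+\sqrt t\,\bW)\big]\ge(1-o(1))\,u_0(\bY).
\]
By symmetry of $\bW$ and \eqref{eq:mass}, the density of $\bY_0+\sqrt t\,\bW$ is at least $(1-o(1))u_0$ on $\Omega_{3b}$. This set has $u_0$-mass $1-o(1)$, so the total variation distance tends to zero.
\end{proof}

\subsection{Simulating Generalized Covariance Matrices}

\begin{lemma}\label{lem:gcm}
Let $\bH$ be as in Theorem~\ref{thm:gcm}, and fix $\eta'>0$. Then $\bH/5$ is within $o(1)$ in total variation of a matrix satisfying Assumption~\ref{ass:main} with $\sigma=a^2n^{-\eta'}/5$. The error is uniform in $\bD$ and the law of $\bSi$.
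\end{lemma}

\begin{proof}
Write $\bZ=\sqrt N\,\bY^{1/2}\bV^\T$, where $\bY=N^{-1}\bZ\bZ^\T$ and $\bV$ is an independent Haar $N\times n$ isometry. Put $\bG=\bV^\T\bD\bV\succeq a\bI$. Then $N^{-1}\bZ\bD\bZ^\T=\bY^{1/2}\bG\bY^{1/2}$. This matrix and $\bG^{1/2}\bY\bG^{1/2}$ are orthogonally invariant and have the same eigenvalues, so they have the same law. Thus $\bH$ has the law of $\bK\bY\bK^\T$, where $\bK=\bSi^{1/2}\bG^{1/2}$ is independent of $\bY$ and has singular values at least $a$.

By Proposition~\ref{prop:wishart}, we may replace $\bY$ by $\bY_0+n^{-\eta'}\bW$. Given $\bK$, the Gaussian matrix $\bK\bW\bK^\T$ has covariance at least that of $a^2\bW$, since $\|\bK^\T\bX\bK\|_F\ge a^2\|\bX\|_F$ for all $\bX$. It is therefore distributed as $a^2\bW$ plus an independent Gaussian matrix. So $\bH$ is within $o(1)$ of $\bH_0+a^2n^{-\eta'}\bW$, for some $\bH_0$ independent of $\bW$.

Conjugate both matrices by an independent Haar matrix. This leaves the law of $\bH$ unchanged and makes $\bH_0$ invariant. With probability tending to one, $\|\bH\|\le\|\bZ\|^2/N\le4$, and hence $\|\bH_0\|\le5$. Replace $\bH_0$ by zero when this fails.
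\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gcm}]
Let $C$ be the constant of Theorem~\ref{thm:main}, and take $\eta'=\eta/(4C)$ in Lemma~\ref{lem:gcm}. Apply the decompression map to $\bH/5$ and multiply its output by $5$. Then
\[
\dist_q(\bH,\widehat\bH)\le(5a^{-2}n^{\eta'}\log n)^Cn^{-\eta/2}+o(1)\to0.\qedhere
\]
\end{proof}

\section{Entry Complexity of Spectral Quantities}\label{app:exponent}

This appendix proves Theorem~\ref{thm:exponent}.

\subsection{Upper Bounds}

\begin{lemma}\label{lem:estimator}
Fix $d\ge3$. Uniformly over flat $\bA$ with $\|\bA\|\le1$, the moments $\mu_1(\bA),\dots,\mu_d(\bA)$ can be estimated with error tending to zero in probability from a random principal submatrix with $O(n^{2-4/d}\log^{8/d}n)$ entries.
\end{lemma}

\begin{proof}
Split $\bA$ into its diagonal and off-diagonal parts, and expand $\tr\bA^j$ for $j\le d$. The purely diagonal term is estimated by averaging over sampled diagonal entries. Every other term is $\tr(\bB_1\cdots\bB_m)$ with $m\le d$, where each $\bB_i$ is a power of the diagonal part times the off-diagonal part. Thus $\|\bB_i\|\le2$, and all entries of $\bB_i$ are at most $n^{-1/2}\log n$ in absolute value.

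Let $p=(\log^2n/n)^{2/d}$. Let $\bS_1,\dots,\bS_d$ be independent diagonal matrices whose entries independently equal $1/p$ with probability $p$, and zero otherwise. Then $\tr(\bS_1\bB_1\cdots\bS_m\bB_m)$ is unbiased. It uses only the principal submatrix on the union of their supports. This union has size at most $2dpn$ with probability tending to one, and we stop if it is larger.

Expand each $\bS_i$ as $\bI+(\bS_i-\bI)$. The terms indexed by different sets $\mathcal I$ of centered factors are uncorrelated. For nonempty $\mathcal I$, the second moment of the corresponding term is at most
\[
n^{-2}p^{-|\mathcal I|}\Tr(\bF_1\cdots\bF_{|\mathcal I|}).
\]
Here each $\bF_l$ is the entrywise square of the product of the $\bB_i$ between two cyclically consecutive elements of $\mathcal I$. These matrices have bounded row and column sums, so the trace is $O(n)$.

If $|\mathcal I|>m/2$, one of the products consists of a single factor. The entries of the corresponding $\bF_l$ are at most $\log^2n/n$, so the trace is $O(\log^2n)$. The total variance is therefore
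\[
O\Big(\frac1{np^{d/2}}+\frac{\log^2n}{n^2p^d}\Big)=O(\log^{-2}n).\qedhere
\]
\end{proof}

For part (a), fix a small $\zeta>0$. Consider all laws on $J$ whose first $d$ moments are within $\zeta$ of the estimates, and return the midpoint of the range of $\Psi$ over them. The true ESD belongs to this set with probability tending to one. By compactness, the largest possible half-range has limit superior at most $\omega_d$ as $\zeta\to0$. The error is thus below $\varepsilon$ for small $\zeta$.

For part (b), $\bH/4$ is flat and has norm at most one with probability tending to one. Flatness follows from Bernstein's inequality for the sums $N^{-1}\sum_lD_{ll}Z_{il}Z_{i'l}$. By (F4), $\mu_j(\bD)=c^{1-j}\kappa_j(\bH)+o(1)$ in probability, uniformly in $\bD$. So the first $d$ moments of $\bD$ are estimated consistently, and the same rule applies.

\subsection{Lower Bounds}

Since $\varepsilon<\omega_{d-1}$, there are laws $\nu,\nu'$ on $J$ with the same first $d-1$ moments and $|\Psi(\nu)-\Psi(\nu')|>2\varepsilon$. Mix both with the same small amount of the uniform law on $J$, and contract both slightly toward its midpoint. The moments still agree and the strict gap persists. Both laws now have positive definite Hankel matrices and compact support in the interior of $J$.

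Discretize each law by its quantiles, using $n$ points for part (a) and $N$ points for part (b). Every fixed moment changes by $O(1/n)$. Shift one list by $O(1/n)$ so that the two sums agree.

\emph{Part (a).} Call the resulting diagonal matrices $\bLa,\bLa'$. For a small fixed $\sigma$, let $\bA=\bU\bLa\bU^\T+\sigma\bW$, and define $\bA'$ likewise. By (F1) and Weyl's inequality, with probability tending to one their spectra lie in $J$, and $\Psi(\nu_\bA)$ and $\Psi(\nu_{\bA'})$ lie in two fixed intervals more than $2\varepsilon$ apart. Their off-diagonal entries have mean zero, so (F1) also shows that both are flat with probability tending to one.

A successful estimator therefore gives $\dist_q(\bA,\bA')\ge\frac13-o(1)$. Theorem~\ref{thm:compare}, with fixed $h$ and $\sigma$, gives
\[
\dist_q(\bA,\bA')\le(\log n)^C\big(\delta^{1/2}+n\delta^{d/4}\big),\qquad\delta=q/n^2.
\]
The right side tends to zero if $q\le n^{2-4/d}/\log^{C'}n$ with $C'$ large. This proves the lower bound.

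\emph{Part (b).} Call the resulting weight matrices $\bD,\bD'$, and let $\bH,\bH'$ be the corresponding GCMs. By (F4), their cumulants of order less than $d$ lie within $O(\log n/n)$ of common deterministic values, with probability tending to one.

We next show that their traces are close in total variation. We have $\Tr\bH=N^{-1}\sum_lD_{ll}\chi_l$, where the $\chi_l$ are independent chi-square variables with $n$ degrees of freedom. The two traces have the same mean. After centering, both converge in law to $\mathcal N(0,2c\mu_2(\nu))$. With $a=\min J$, their characteristic functions are bounded in modulus by
\[
(1+4a^2s^2/N^2)^{-nN/4}\le(1+ca^2s^2)^{-1}.
\]
Fourier inversion and dominated convergence give pointwise convergence of the centered densities. Scheff\'e's lemma then gives convergence in total variation.

Fix $\xi\in(0,1/5)$ and let $q=\lfloor n^{2-4/d-\xi}\rfloor$. Since $d\ge5$, we have $q\ge n$. Apply Lemma~\ref{lem:gcm} with a small $\eta'$, and then Lemma~\ref{lem:normal}(i), to both $\bH/5$ and $\bH'/5$. Couple the two normal forms so that $t=t'$ with probability $1-o(1)$. With probability $1-o(1)$, the matrices $\bGa,\bGa'$ are also admissible, and their cumulants of order less than $d$ differ by $O(\log n/n)$. Lemma~\ref{lem:normal}(ii) gives
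\[
\dist_q(\bH,\bH')\le(n^{\eta'}\log n)^C\big(n^{-2/d}+n^{-\xi d/4}\big)+o(1),
\]
where $C$ does not depend on $\eta'$. For small $\eta'$ this tends to zero, so no estimator with budget $q$ succeeds on both instances. Since $\xi$ is arbitrary, the proof of Theorem~\ref{thm:exponent} is complete.\qed

\end{document}
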